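# On universal teachers for inductive inference from good examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freivalds, Kinber and Wiehagen proved that every behaviorally correct identifiable class of recursive functions is finitely identifiable from computable good examples. They built the numbering and the examples anew for each class, and asked how close such numberings can come to Gödel numberings.

We construct one numbering of all partial recursive functions, with one computable choice of good examples, in which every class identifiable in the limit is finitely identifiable, even if a fixed number of anomalies is allowed. This fails for an unbounded finite number of anomalies: the almost self-describing functions are not finitely identifiable from good examples in any numbering containing all functions of finite support.

Both results come from a characterization. A class is finitely identifiable from good examples in some numbering containing all recursive functions iff some behaviorally correct strategy converges on it within a $\emptyset''$-recursive bound in the least program. We also treat numberings into which Gödel numberings translate in the limit. Such a numbering suffices for limit identification of all recursive functions from good examples, but not if the translation makes a bounded number of mind changes.

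## 1. Introduction

An inductive inference strategy has to find a program for an unknown recursive function from input/output examples. In the model of Freivalds, Kinber and Wiehagen [5], a teacher who knows a program computes a finite set of *good* examples. The strategy must succeed on every correct finite superset of this set. We follow them in speaking of gex-inference.

Their main theorem says that a single guess from good examples is exactly as powerful as behaviorally correct identification from all examples. Its proof starts from a strategy and builds a programming language and a teacher to fit it. They show that Gödel numberings are strictly weaker. Their last open problem asks how near a powerful numbering can be to a Gödel numbering.

This problem bears on the meaning of the model. Good examples might be only an arrangement between one teacher and one pupil in a private language. Or there might be a general-purpose language whose programs come with examples that are good for all pupils at once. We show that such a language exists for Gold's identification in the limit, and that none exists for behaviorally correct identification.

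We use the following notation. $P$ and $R$ are the sets of partial recursive and recursive functions of one argument. A *numbering* is a partial recursive function $\psi$ of two arguments, and $P_\psi=\{\psi_i\mid i\in N\}$. We fix a Gödel numbering $\varphi$ into which every numbering is translated by a linearly bounded recursive function [12]. The linear bound is needed only in Theorem 3.12. "Program" means $\varphi$-program unless stated otherwise.

The least $\psi$-index of $f$ is $\mu_\psi(f)$, and $\mu=\mu_\varphi$. We write $f[n]$ for $(f(0),\dots,f(n-1))$ and identify finite sequences with finite functions and with their codes. A function has *finite support* if it is $0$ almost everywhere. $\emptyset'$ and $\emptyset''$ are the first two jumps. For standard facts of recursion theory see [14]. The maximum of the empty set is $0$.

**Definition 1.1** (Gold [7], Case and Smith [2]). An *anomaly* of a program $q$ for $f$ is an argument at which $\varphi_q$ is undefined or differs from $f$. Let $a\in N$. A class $U\subseteq R$ is in $\mathrm{LIM}^a$ iff there is a strategy $M$ such that, for every $f\in U$, the sequence $M(f[n])$ converges to a program with at most $a$ anomalies for $f$. For $\mathrm{LIM}^*$, any finite number of anomalies is allowed.

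Let $\mathrm{LIM}=\mathrm{LIM}^0$. A strategy may output "?" until its first hypothesis. $\mathrm{LIM}_m$ consists of the classes in LIM identified with at most $m$ changes of hypothesis, and $\mathrm{FIN}=\mathrm{LIM}_0$.

Any such strategy can be made total: answer $\sigma$ with the output on the longest prefix whose computation ends within $|\sigma|$ steps, and with "?" if there is none. This preserves limits and adds no mind changes. Hence one recursive list $M_0,M_1,\dots$ of total strategies suffices for all these types.

**Definition 1.2** (Barzdin [1], Case and Smith [2]). A strategy $T\in P$ *errs on $f$ at $n$* iff $T(f[n])$ is undefined or is not a program for $f$. $U\in\mathrm{BC}$ iff some strategy errs only finitely often on each $f\in U$.

These types form a hierarchy [2]:
$$\mathrm{FIN}\subset\mathrm{LIM}_1\subset\dots\subset\mathrm{LIM}\subset\mathrm{LIM}^1\subset\dots\subset\mathrm{LIM}^*\subset\mathrm{BC}.$$
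The last inclusion uses *patching*. On input $\sigma$, replace the current hypothesis by a program that follows $\sigma$ below $|\sigma|$ and follows the hypothesis elsewhere.

Let $Z_r$ be the class of 0–1 valued functions with at most $r$ ones, and let $Z=\bigcup_r Z_r$. Let
$$A=\{f\in R\mid f(0)\text{ has finitely many anomalies for }f\}$$
be the class of *almost self-describing* functions. Clearly $Z_r\in\mathrm{LIM}_r$, $Z\in\mathrm{LIM}$ and $A\in\mathrm{LIM}^*$.

Our results on finite gex-inference match the distance from Gödel numberings with this hierarchy.

| Requirement on the numbering | Finitely gex-identifiable | Not so in any such numbering |
|---|---|---|
| $\varphi$ translates into it with $m$ mind changes | each class in $\mathrm{LIM}_m$, in a numbering depending on the class | $Z_{m+1}$ |
| $\varphi$ translates into it in the limit | all classes in $\bigcup_m\mathrm{LIM}_m$, with one numbering and one teacher | $Z$ |
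| it contains all recursive functions | all classes in $\bigcup_{a\in N}\mathrm{LIM}^a$, with one numbering and one teacher | $A$ |

For the last two rows we characterize the identifiable classes exactly. It follows that no numbering attains the full power BC, and that there is no most powerful numbering among those containing $R$.

The closest earlier results are in [4, 5]. The negative part of the first row, for $m=0$, is essentially Theorem 3.6 of [5]. Our programs become undefined when a claim attached to them fails, a device taken from Lemma 3.4 of [5]. Good examples for languages are studied in [9, 11], and a finite-class model with the same superset condition in [8].

Jain and Stephan [10] study which numberings are optimal for inference from all examples. They show that those effectively optimal for LIM are the ones into which Gödel numberings translate in the limit. Chen, Ma and Li [3] relate recursive bounds on the length of the necessary examples to decidability of program equivalence. The bounds needed here are not recursive, and their arithmetical level determines which numberings can be used.

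## 2. Good examples and numberings – the approach

**Definition 2.1** ([5]). Let $U\subseteq R\cap P_\psi$. A *teacher* for $U$ in $\psi$ consists of a numbering $ex$ and a function $z\in P$ such that, whenever $\psi_i\in U$, $ex_i$ is a finite subfunction of $\psi_i$ with exactly $z(i)$ elements.

(1) $U\in\text{GEX-FIN}_\psi$ iff there are a teacher and a partial recursive strategy $S$ such that $\psi_{S(\delta)}=\psi_i$ whenever $\psi_i\in U$, $\delta$ is finite, and $ex_i\subseteq\delta\subset\psi_i$.

(2) $U\in\text{GEX-LIM}_\psi$ iff the same holds with $S(\delta)$ replaced by $\lim_s S(\delta,s)$.

The main theorem of [5] is $\bigcup_\psi\text{GEX-FIN}_\psi=\mathrm{BC}$.

Every teacher has a partial recursive *bound* $b$. To compute $b(i)$, compute $z(i)$, enumerate $z(i)$ elements of the domain of $ex_i$, and return the least number exceeding them. Thus $ex_i\subseteq\psi_i[b(i)]$ whenever $\psi_i\in U$. The following is the easy half of the theorem just quoted.

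**Lemma 2.2.** *Let $U\in\text{GEX-FIN}_\psi$ by a teacher with bound $b$. Then there is a strategy $T$ that does not err on any $\psi_i\in U$ at any $n\ge b(i)$.*

**Proof.** Let $T(\sigma)$ be the translation of $S(\sigma)$ into $\varphi$. For $n\ge b(i)$, the segment $\psi_i[n]$ contains $ex_i$. □

Next we measure the distance from Gödel numberings.

**Definition 2.3.** A *translation into* $\psi$ is a total function $t$ with $\psi_{t(p)}=\varphi_p$ for all $p$.

(1) $\psi\in G_m$ iff it has a translation $t(p)=\lim_s t(p,s)$, where $t(p,s)$ is recursive and changes at most $m$ times for each $p$.

(2) $\psi\in G'$ iff it has a $\emptyset'$-recursive translation. $\psi\in G''$ iff it has a $\emptyset''$-recursive one.

(3) $\psi$ is *complete* iff $R\subseteq P_\psi$.

$G_0$ is the set of Gödel numberings. We have $G_0\subseteq G_1\subseteq\dots\subseteq G'\subseteq G''$, and all these numberings are complete.

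The corresponding measure for classes involves neither teachers nor nonstandard numberings.

**Definition 2.4.** A total nondecreasing function $h$ is a *modulus* of $U\subseteq R$ iff there is a strategy that does not err on any $f\in U$ at any $n\ge h(\mu(f))$.

A modulus need not be computable, and the strategy is not told its values.

## 3. Finite gex-inference

We begin with the characterization. It shows that difficulty of translation, growth of programs and speed of convergence impose the same restriction.

**Theorem 3.1.** *Let $X\in\{\emptyset',\emptyset''\}$ and $U\subseteq R$. The following are equivalent.*

(1) *$U$ has an $X$-recursive modulus.*

(2) *$U\in\text{GEX-FIN}_\psi$ for some $\psi$ with an $X$-recursive translation.*

(3) *There are a numbering $\psi$ and a total $X$-recursive $g$ such that $U\in\text{GEX-FIN}_\psi$ and $\mu_\psi(f)\le g(\mu(f))$ for all $f\in U$.*

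*For $X=\emptyset''$ they are also equivalent to*

(4) *$U\in\text{GEX-FIN}_\psi$ for some complete $\psi$.*

**Proof.** For (2)⇒(3), let $g$ be the translation. The implication (2)⇒(4) is trivial.

For (4)⇒(3), let $g(p)=\mu_\psi(\varphi_p)$ if $\varphi_p$ is total, and $g(p)=0$ otherwise. Totality and equality of functions are $\Pi_2$ properties, so $g$ is $\emptyset''$-recursive.

For (3)⇒(1), let $b$ be the teacher's bound and put
$$h(k)=\max\{b(i)\mid b(i)\text{ is defined and }i\le g(p)\text{ for some }p\le k\}.$$
This function is $X$-recursive, and it is a modulus by Lemma 2.2.

For (1)⇒(2) we need two lemmas. The first expresses "$u$ is large enough" by a condition that the totality of a program can enforce.

**Lemma 3.2.** *Let $X\in\{\emptyset',\emptyset''\}$ and let $h$ be total and $X$-recursive. There are uniformly r.e. sets $V_{p,u}$ such that*

(1) *if $V_{p,u}$ is infinite, then $u\ge h(p)$;*

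(2) *given $p$, some $u$ with $V_{p,u}$ infinite can be found recursively in $X$.*

**Proof.** If $X=\emptyset'$, write $h(p)=\lim_s h(p,s)$ with a recursive approximation. Let $Q(p,u)$ say that $h(p,s)\le u$ for all $s\ge u$.

If $X=\emptyset''$, the graph of $h$ is $\Sigma_3$. So $h(p)=y$ iff $\exists v\,Q_0(p,y,v)$, for some $\Pi_2$ predicate $Q_0$. Let $Q(p,u)$ say that $Q_0(p,y,v)$ holds for some $y,v\le u$.

In both cases $Q$ is $\Pi_2$ and $X$-decidable. It implies $u\ge h(p)$, and for each $p$ it holds for all large $u$. As for any $\Pi_2$ predicate, there are uniformly r.e. sets with $V_{p,u}$ infinite iff $Q(p,u)$. □

**Lemma 3.3.** *Let $h$ be as in Lemma 3.2 and nondecreasing. There is a numbering $\psi^h$ with an $X$-recursive translation such that, whenever $f=\psi^h_{\langle q,n\rangle}$ is total,*

(1) *$n\ge h(\mu(f))$;*

(2) *$\psi^h_{\langle q',n'\rangle}=f$ for every program $q'$ of $f$ and every $n'\ge n$.*

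**Proof.** Say that a pair $(p,u)$ *supports $q$ at $x$* if both of the following hold:

- $V_{p,u}$ has at least $x$ elements;
- either $p=q$, or $\varphi_p$ and $\varphi_q$ are defined and equal on $\{0,\dots,x\}$.

This relation is r.e. Define
$$\psi^h_{\langle q,n\rangle}(x)=\begin{cases}\varphi_q(x)&\text{if some }(p,u)\text{ with }p,u\le n\text{ supports }q\text{ at }x,\\ \text{undefined}&\text{otherwise.}\end{cases}$$
Given $p$, find $u$ with $V_{p,u}$ infinite. Then $\langle p,\max(p,u)\rangle$ is a $\psi^h$-index of $\varphi_p$. This gives the translation.

Suppose that $f=\psi^h_{\langle q,n\rangle}$ is total. Then $\varphi_q=f$, and one pair $(p,u)$ with $p,u\le n$ supports $q$ at infinitely many arguments. Hence $V_{p,u}$ is infinite and $\varphi_p=f$. It follows that $n\ge u\ge h(p)\ge h(\mu(f))$, which is (1). The same pair supports every program of $f$ at every argument, which gives (2). □

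**Proof of Theorem 3.1** (*continued*). The *standard teacher* in $\psi^h$ is given by
$$ex_{\langle q,n\rangle}=\psi^h_{\langle q,n\rangle}[n],\qquad z(\langle q,n\rangle)=n.$$
Let $U$ have modulus $h$ by a strategy $T$. Given $\delta$, let $\sigma$ be the longest initial segment contained in $\delta$, and put
$$S(\delta)=\langle T(\sigma),|\sigma|\rangle .$$
Suppose that $\psi^h_{\langle q,n\rangle}=f\in U$ and $f[n]\subseteq\delta\subset f$. Then $|\sigma|\ge n\ge h(\mu(f))$, so $T(\sigma)$ is a program of $f$. By Lemma 3.3(2), $S(\delta)$ is a $\psi^h$-index of $f$. □

The proof gives more than was stated. The numbering and the teacher depend only on $h$, so all classes with a common modulus can share them. This leads to our main positive result.

**Theorem 3.4.**

(1) *There are a numbering $\psi\in G''$ and a teacher for $R$ in $\psi$ from whose examples every class in $\bigcup_{a\in N}\mathrm{LIM}^a$ is finitely identifiable with respect to $\psi$.*

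(2) *There are a numbering in $G'$ and a teacher with the same property for all classes in $\bigcup_{m\in N}\mathrm{LIM}_m$.*

**Proof.** Let $d(k)$ be the least number greater than $k$ that exceeds every $x$ with the following property: two programs $p,q\le k$ are defined on $\{0,\dots,x\}$ and differ for the first time at $x$. The function $d$ is nondecreasing and $\emptyset'$-recursive. We use it to deal with finitely many exceptional functions.

**Lemma 3.5.** *For any $U\subseteq R$, $c\in N$ and strategy $M$, there is a strategy $M'$ such that, for all $f\in U$ and $n\ge d(\mu(f))$,*
$$M'(f[n])=\begin{cases}\mu(f)&\text{if }\mu(f)<c,\\ M(f[n])&\text{otherwise.}\end{cases}$$

**Proof.** The set $F=\{\mu(f)\mid f\in U,\ \mu(f)<c\}$ is a finite set of programs of total functions. Let $M'(\sigma)$ be the least $p\in F$ with $\sigma\subset\varphi_p$, if there is one, and $M(\sigma)$ otherwise. If $p\in F$ and $p<\mu(f)$, then $\varphi_p$ differs from $f$ below $d(\mu(f))$. The claim follows. □

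**Proof of Theorem 3.4** (*continued*). For (1), consider all $e,a,p\le k$ such that $\varphi_p$ is total and $M_e$ converges on $\varphi_p$ to a program with at most $a$ anomalies. Let $h_2(k)$ be the least number $n\ge d(k)$ such that, for each of these triples, $M_e$ has reached its limit on $\varphi_p[n]$ and all anomalies are below $n$.

The function $h_2$ is total and nondecreasing. It is $\emptyset''$-recursive because totality is $\Pi_2$, convergence is $\Sigma_2$, and having more than $a$ anomalies is $\Sigma_2$. Once the number of anomalies is known, they can be found using $\emptyset'$.

Let $M_e$ witness $U\in\mathrm{LIM}^a$. Apply Lemma 3.5 to $M_e$ with $c=\max(e,a)$. For $f\in U$ and $n\ge h_2(\mu(f))$, the hypothesis $M'(f[n])$ does not depend on $n$, and its anomalies lie below $h_2(\mu(f))$. Patching $M'$ shows that $h_2$ is a modulus of $U$. Take $\psi^{h_2}$ with its standard teacher.

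For (2), let $l(e,p,j)$ be the length of the initial segment of $\varphi_p$ on which $M_e$ issues its $(j+1)$st hypothesis. Consecutive repetitions are not counted. This is a partial recursive function. Let $h_1(k)$ be the maximum of $d(k)$ and all defined $l(e,p,j)$ with $e,p,j\le k$. Then $h_1$ is $\emptyset'$-recursive.

If $M_e$ witnesses $U\in\mathrm{LIM}_m$, Lemma 3.5 with $c=\max(e,m)$ shows that $h_1$ is a modulus of $U$. Take $\psi^{h_1}$ with its standard teacher. □

Thus one teacher, who knows neither the class nor the strategy, turns every identification in the limit into a single guess. The same teacher characterizes LIM.

**Corollary 3.6.** *Let $\psi$ and $ex$ be as constructed for Theorem 3.4(1). Then $U\in\mathrm{LIM}$ iff there is a partial recursive strategy that, for each $f\in U$, outputs one and the same $\varphi$-program of $f$ on all finite $\delta\subset f$ containing $ex_i$ for some $\psi$-index $i$ of $f$.*

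**Proof.** If $U\in\mathrm{LIM}$, apply the strategy $M'$ above, with $a=0$, to the longest initial segment in $\delta$. Conversely, a strategy as in the statement converges on the initial segments of each $f\in U$ to a program of $f$. □

The bound on the anomalies in Theorem 3.4 cannot be dropped. The obstacle remains even if the numbering and the teacher are chosen for one particular class.

**Theorem 3.7.**

(1) *If $P_\psi$ contains all functions of finite support, then $A\notin\text{GEX-FIN}_\psi$.*

(2) *$A$ has no $\emptyset''$-recursive modulus. Hence, if $A\in\text{GEX-FIN}_\psi$, no total $\emptyset''$-recursive $g$ satisfies $\mu_\psi(f)\le g(\mu(f))$ for all $f\in A$.*

The proof combines a diagonalization that leaves holes in a self-describing program, as in [2], with the movable markers used to prove that cofiniteness is $\Sigma_3$-complete [14].

**Lemma 3.8.** *Let $t$ be a total $\emptyset''$-recursive function on finite sequences. There is a class $U_t\subseteq A$, which has a $\emptyset''$-recursive modulus, such that every strategy $T$ satisfies one of the following.*

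(a) *$T$ errs infinitely often on some $f\in U_t$.*

(b) *$U_t$ contains a function $\sigma0^\infty$ on which $T$ errs at some $n\ge t(\sigma)$.*

**Proof.** We first construct uniformly r.e. cofinite sets $W_\sigma$, each omitting some number $n\ge t(\sigma)+|\sigma|$.

Apply Lemma 3.2 to the function $\sigma\mapsto t(\sigma)+|\sigma|+1$. Whenever $V_{\sigma,u}$ receives a new element, put into $W_\sigma$ the $(u+1)$st smallest number not yet in it. Let $u_0$ be least such that $V_{\sigma,u_0}$ is infinite.

From some time on, no $u<u_0$ acts. The $u_0$ smallest numbers then outside $W_\sigma$ stay outside. No further number stays outside, since the least such number would eventually occupy position $u_0+1$ and be enumerated. So the complement has exactly $u_0\ge t(\sigma)+|\sigma|+1$ elements, and its largest element is as required.

Let $T_e=\varphi_e$ be the $e$th strategy. By the recursion theorem with parameters, there is an increasing recursive function $a$ such that $\varphi_{a(e)}$ is the following partial function $\eta$, whose definition uses $a(e)$.

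Put $\eta(0)=a(e)$ and proceed in stages. A stage begins with $\eta$ equal to a finite sequence $\sigma$. Let $g=\sigma0^\infty$. For $s=|\sigma|,|\sigma|+1,\dots$, do the following.

(i) Look for $n$ with $|\sigma|\le n\le s$ such that $\eta(n)$ is still undefined and the computation of $\varphi_{T_e(g[n])}(n)$, including that of $T_e$, ends within $s$ steps with value $0$. If there is one, take the least. Put $\eta(n)=1$, put $\eta(x)=0$ at all other still undefined $x\le s$, and begin the next stage.

(ii) Otherwise put $\eta(x)=0$ for every $x$ with $|\sigma|\le x\le s$ that enters $W_\sigma$ within $s$ steps.

Suppose there are infinitely many stages. Then $\eta$ is total, and we put $f_e=\eta$. At the number $n$ chosen in each stage, $f_e[n]=g[n]$ and $f_e(n)=1$, while the hypothesis $T_e(g[n])$ has value $0$. So (a) holds for $T_e$.

Suppose some stage never ends. Put $f_e=\sigma0^\infty$ for the sequence $\sigma$ of that stage. Then $\eta\subseteq f_e$, and $\eta$ is undefined exactly at the finitely many $x\ge|\sigma|$ outside $W_\sigma$. Choose such an argument $n\ge t(\sigma)$. If $T_e(f_e[n])$ were a program for $f_e$, the search in (i) would eventually succeed. So (b) holds for $T_e$.

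In both cases $f_e\in A$. Let $U_t=\{f_e\mid e\in N\}$.

It remains to give a modulus. Let $D(e)$ be the least $n\ge1$ such that $\varphi_{a(e)}$ is defined at all $x\ge n$. This number always exists and can be found using $\emptyset''$. The strategy that patches the program $f(0)$ does not err on $f_e$ from $D(e)$ on. Since $e\le a(e)=f_e(0)$, the function
$$h(k)=\max\{D(e)\mid e\le\varphi_p(0)\text{ for some }p\le k\text{ with }\varphi_p(0)\text{ defined}\}$$
is a $\emptyset''$-recursive modulus of $U_t$. □

**Proof of Theorem 3.7.** (1) Suppose $A\in\text{GEX-FIN}_\psi$ by a teacher with bound $b$. Let $t(\sigma)=b(\mu_\psi(\sigma0^\infty))$ if this is defined, and $t(\sigma)=0$ otherwise. Every $\sigma0^\infty$ has a $\psi$-index, so $t$ is total and $\emptyset''$-recursive. The strategy of Lemma 2.2 satisfies neither (a) nor (b) of Lemma 3.8, a contradiction.

(2) Let $h$ be nondecreasing and $\emptyset''$-recursive. Put $t(\sigma)=h(p_\sigma)$, where $p_\sigma$ is a program for $\sigma0^\infty$ computed from $\sigma$. Then $t(\sigma)\ge h(\mu(\sigma0^\infty))$. By Lemma 3.8, $h$ is not a modulus of $U_t$, and hence not of $A$. The second assertion follows from Theorem 3.1. □

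Consequently, the dependence of the numbering on the class in the main theorem of [5] is unavoidable.

**Corollary 3.9.**

(1) *$\text{GEX-FIN}_\psi$ is a proper subset of BC for every numbering $\psi$.*

(2) *For every complete $\psi$ there is $\psi'\in G''$ such that $\text{GEX-FIN}_\psi$ is a proper subset of $\text{GEX-FIN}_{\psi'}$.*

**Proof.** (1) The inclusion is Lemma 2.2. If $\psi$ omits a function $f$ of finite support, it misses the class $\{f\}$. Otherwise it misses $A$.

(2) Take $g$ from the implication (4)⇒(3) of Theorem 3.1. Let $h(k)$ be the maximum of $d(k)$ and all defined $\varphi_e(g(p))$ with $e,p\le k$. This function is $\emptyset''$-recursive.

Every teacher's bound is some $\varphi_e$. Lemma 2.2 and Lemma 3.5, with $c=e$, therefore show that $h$ is a modulus of every class in $\text{GEX-FIN}_\psi$. The proof of Theorem 3.7(2) gives a class $U_t$ that does not have modulus $h$ but has a $\emptyset''$-recursive modulus $h'$. Take $\psi'=\psi^{\max(h,h')}$. □

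We now turn to numberings closer to Gödel numberings. The lower bounds for them use one construction.

**Lemma 3.10.** *Let $T$ err only finitely often on each function in $Z_r$, and let the sets $B_i$ be uniformly r.e. There is a numbering $\eta$ such that, whenever $B_i$ has at most $r$ elements, $\eta_i\in Z_r$ and, for each $y\in B_i$, $T$ errs on $\eta_i$ at some $n\ge y$. The same holds with $Z$ in place of $Z_r$ and "finitely many" in place of "at most $r$".*

**Proof.** Build $\eta_i$ by extending a finite sequence $\sigma$, initially empty, while enumerating $B_i$. At a step when no new element appears, append $0$.

When a new element $y$ appears, let $g=\sigma0^\infty$. Search for $n\ge\max(|\sigma|,y)$ with $\varphi_{T(g[n])}(n)=0$, and extend $\sigma$ to $g[n]1$. Under the assumption on $B_i$, the function $g$ belongs to the class, so the search succeeds. Each element of $B_i$ causes exactly one value $1$ and an error of $T$ at that argument. □

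The next theorem matches the mind changes of the translation with those of the strategy.

**Theorem 3.11.** *Let $m\in N$. Every class in $\mathrm{LIM}_m$ belongs to $\text{GEX-FIN}_\psi$ for some $\psi\in G_m$. The class $Z_{m+1}$ does not belong to $\text{GEX-FIN}_\psi$ for any $\psi\in G_m$.*

**Proof.** Let $M_e$ witness $U\in\mathrm{LIM}_m$. We may assume that it makes at most $m$ mind changes on any input. Use the function $l$ from the proof of Theorem 3.4. Define $\psi_{\langle p,j\rangle}(x)=\varphi_p(x)$ provided that

- $j=0$ or $l(e,p,j)$ is defined, and
- the computation of $l(e,p,j+1)$ does not end within $x$ steps.

Otherwise leave it undefined. To translate $p$, guess $\langle p,0\rangle$, and move to $\langle p,j\rangle$ whenever $l(e,p,j)$ is found for a larger $j$. Hence $\psi\in G_m$.

Let $z(\langle p,j\rangle)=l(e,p,j)$, and let the good examples be the initial segment of this length. If $\psi_{\langle p,j\rangle}=f\in U$, then $M_e$ makes exactly $j$ mind changes on $f$ and has converged on these examples. Given $\delta$, run $M_e$ along the longest initial segment in $\delta$. Output $\langle q,j'\rangle$, where $q$ is its last hypothesis and $j'$ is the number of mind changes seen. Then $\varphi_q=f$ and $j'=j$, so the output is a $\psi$-index of $f$.

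For the second assertion, suppose $Z_{m+1}\in\text{GEX-FIN}_\psi$ with bound $b$, and let $t(p,s)$ witness $\psi\in G_m$. The sets
$$B_p=\{b(t(p,s))\mid s\in N,\ b(t(p,s))\text{ is defined}\}\tag{$*$}$$
are uniformly r.e. and have at most $m+1$ elements. Apply Lemma 3.10 to these sets and the strategy $T$ of Lemma 2.2. By the recursion theorem, $\varphi_p=\eta_p$ for some $p$. Then $\psi_{t(p)}\in Z_{m+1}$ and $b(t(p))\in B_p$. So $T$ errs on $\psi_{t(p)}$ at some $n\ge b(t(p))$, contradicting Lemma 2.2. □

Finally, we determine how far the examples must reach for identification in the limit. Let $\theta(2^e(2i+1))$ be the value at $i$ of the $e$th partial $\emptyset'$-recursive function. Define the busy beaver function relative to $\emptyset'$ by
$$\beta(k)=\max\{\theta(i)\mid i\le k,\ \theta(i)\text{ is defined}\}.$$
For every partial $\emptyset'$-recursive $\theta'$ there is a constant $c$ with $\theta'(i)\le\beta(c(i+1))$ whenever $\theta'(i)$ is defined.

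**Theorem 3.12.**

(1) *For $a\in N$, every class in $\mathrm{LIM}^a$ has the modulus $k\mapsto\beta(c(k+1))$ for some constant $c$.*

(2) *For every modulus $h$ of $Z$ there is a constant $c$ with $h(c(k+1))\ge\beta(k)$ for all $k$.*

(3) *$Z\notin\text{GEX-FIN}_\psi$ for all $\psi\in G'$.*

**Proof.** (1) Let $M_e$ witness $U\in\mathrm{LIM}^a$. For $j\le a$, compute $\theta_j(p)$ as follows, using $\emptyset'$. Find a length at which $M_e$ has issued a hypothesis on $\varphi_p$ that it never changes. Search for the first $j$ anomalies of this hypothesis. Return the least number exceeding that length and those anomalies.

If $\varphi_p\in U$ and $j$ is the true number of anomalies, then $\theta_j(p)$ is defined, and the patched strategy does not err on $\varphi_p$ from $\theta_j(p)$ on. Choose one constant for $\theta_0,\dots,\theta_a$.

(2) Let $T$ witness the modulus. Let $B_i$ consist of the outputs obtained, for $s=0,1,\dots$, by running the computation of $\theta(i)$ for $s$ steps with the $s$-step approximation to $\emptyset'$. If $\theta(i)$ is defined, $B_i$ is finite and contains $\theta(i)$.

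Lemma 3.10 then gives $\eta_i\in Z$, on which $T$ errs at some $n\ge\theta(i)$. By the choice of $\varphi$, we have $\mu(\eta_i)\le c(i+1)$ for a constant $c$. Hence $h(c(i+1))>\theta(i)$. Since $h$ is nondecreasing, (2) follows.

(3) Otherwise $Z$ has a $\emptyset'$-recursive modulus $h$, by Theorem 3.1. Take $c$ from (2) and put $\theta'(k)=h(c(k^2+1))+1$. Then $\theta'(k)>\beta(k^2)$ for all $k$. But $\theta'$ is $\emptyset'$-recursive, so $\theta'(k)\le\beta(k^2)$ for all large $k$, a contradiction. □

Thus, up to a constant factor in the argument, $\beta$ is the worst-case convergence bound for LIM, and the 0–1 valued functions of finite support already require it.

## 4. Limit gex-inference

It was shown in [5] that $R\in\text{GEX-LIM}_\psi$ for some $\psi$, and it was asked whether $\psi$ can be a Gödel numbering. It cannot, and no bounded number of mind changes in the translation suffices. An unbounded number does.

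The positive part below is close to the result of [4] on examples computed in the limit. It also uses amalgamation of programs, as in inference with a known bound on the program [6].

**Theorem 4.1.**

(1) *Both numberings of Theorem 3.4 satisfy $R\in\text{GEX-LIM}_\psi$ with their standard teachers. In particular, $R\in\text{GEX-LIM}_\psi$ for some $\psi\in G'$.*

(2) *If $\psi\in G_m$ for some $m$, then $Z\notin\text{GEX-LIM}_\psi$.*

**Proof.** (1) Let $\psi_i=f$ be total and $ex_i\subseteq\delta\subset f$. Let $f[n]$ be the longest initial segment in $\delta$. Since $h_1,h_2\ge d$, Lemma 3.3 gives $n\ge d(\mu(f))$.

Using $\emptyset'$, find the largest $k$ with $d(k)\le n$, and the set $C$ of all $p\le k$ with $f[n]\subseteq\varphi_p$. Then $\mu(f)\in C$. If $p\in C$ and $\varphi_p$ is defined on $\{0,\dots,x\}$, it agrees there with $f$. Indeed, a first difference would lie below $d(k)\le n$.

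Let $q$ be a program that, on input $x$, returns $\varphi_p(x)$ for the first $p\in C$ found to be defined on $\{0,\dots,x\}$. Then $\varphi_q=f$. By Lemma 3.3(2), $\langle q,n\rangle$ is a $\psi$-index of $f$. We obtained it from $\delta$ using $\emptyset'$, so it can be computed in the limit.

(2) Suppose $Z\in\text{GEX-LIM}_\psi$, and define $B_p$ by $(*)$. Each $B_p$ has at most $m+1$ elements.

If $\varphi_p,\varphi_q\in Z$ are different, they differ below $\max(B_p\cup B_q)$. Otherwise their common initial segment of that length would contain both $ex_{t(p)}$ and $ex_{t(q)}$. On this segment the strategy would have to converge to an index of both functions.

By the multiple recursion theorem [13], we can define $2^{m+2}$ programs simultaneously, using their indices. We proceed in $m+2$ rounds. At the start of a round there is a group of programs, all defined so far by the same finite 0–1 sequence $\sigma$. Initially the group contains all the programs and $\sigma$ is empty.

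Choose $x\ge|\sigma|$ that is at least as large as every number enumerated so far into a set $B_p$ with $p$ in the group. Extend all members by zeros below $x$. Divide the group into halves, and give the halves the values $0$ and $1$ at $x$. Keep extending all members by zeros until every member $p$ of one half has received a new element in $B_p$.

This must happen. Otherwise there are $p$ and $q$ in different halves that receive no new element. They compute functions in $Z$ that first differ at $x\ge\max(B_p\cup B_q)$, which is impossible.

The half in question becomes the next group, and the other half is completed with zeros. After $m+2$ rounds some $B_p$ has at least $m+2$ elements, a contradiction. □

## 5. Conclusions

Good examples need not be designed for the pupil. One general-purpose numbering and one teacher serve all classes identifiable in the limit with a bounded number of anomalies. The same examples allow all recursive functions to be identified in the limit. The full equality with BC is different: it requires numberings that depend on the class, and for the class $A$ the numbering must omit a function of finite support.

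Our results concern computability, not efficiency. The universal teacher presents initial segments, and they are extremely long. Theorem 3.12 shows that, in the worst case, finite gex-inference of $Z$ needs examples at arguments of busy beaver size. It does not bound the number of examples from below.

We leave three questions open. First, Theorem 3.7 shows that moduli for BC need not have any $\emptyset''$-recursive bound, but it does not determine their rate as Theorem 3.12 does for LIM. Is the rate the busy beaver function relative to $\emptyset''$?

Second, Theorem 3.11 gives an inclusion and a separation, not an equality. If $U$ is a recursively enumerable class of recursive functions, and $U\in\text{GEX-FIN}_\psi$ for some $\psi\in G_m$, must $U$ belong to $\mathrm{LIM}_m$?

Third, is there a universal teacher for languages identified from positive examples? Our construction enforces its claims through the totality of a function, and this device is not available for finite languages.

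## References

[1] Ya.M. Barzdin, Two theorems on the limiting synthesis of functions, in: *Theory of Algorithms and Programs*, Vol. 1 (Latvian State Univ., Riga, 1974) 82–88 (in Russian).

[2] J. Case and C. Smith, Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25** (1983) 193–220.

[3] T. Chen, T. Ma and Z. Li, Non-asymptotic length generalization, arXiv:2506.03085 (2025).

[4] R. Freivalds, E.B. Kinber and R. Wiehagen, Inductive inference from good examples, in: *Analogical and Inductive Inference 1989*, Lecture Notes in Artificial Intelligence, Vol. 397 (Springer, Berlin, 1989) 1–17.

[5] R. Freivalds, E.B. Kinber and R. Wiehagen, On the power of inductive inference from good examples, *Theoret. Comput. Sci.* **110** (1993) 131–144.

[6] R. Freivalds and R. Wiehagen, Inductive inference with additional information, *Elektron. Informationsverarb. Kybernet.* **15** (1979) 179–185.

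[7] E.M. Gold, Language identification in the limit, *Inform. and Control* **10** (1967) 447–474.

[8] S.A. Goldman and H.D. Mathias, Teaching a smarter learner, *J. Comput. System Sci.* **52** (1996) 255–267.

[9] S. Jain, S. Lange and J. Nessel, On the learnability of recursively enumerable languages from good examples, *Theoret. Comput. Sci.* **261** (2001) 3–29.

[10] S. Jain and F. Stephan, Numberings optimal for learning, *J. Comput. System Sci.* **76** (2010) 233–250.

[11] S. Lange, J. Nessel and R. Wiehagen, Learning recursive languages from good examples, *Ann. Math. Artificial Intelligence* **23** (1998) 27–52.

[12] C.P. Schnorr, Optimal enumerations and optimal Gödel numberings, *Math. Systems Theory* **8** (1975) 182–191.

[13] R.M. Smullyan, *Theory of Formal Systems*, Ann. Math. Studies **47** (Princeton Univ. Press, 1961).

[14] R.I. Soare, *Recursively Enumerable Sets and Degrees* (Springer, Berlin, 1987).
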